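# Sample Amplification with Few Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample amplification turns $n$ independent observations into $n+m$ points whose joint law is close to that of a genuine sample. In high-dimensional Gaussian models, the known optimal amplifiers rewrite every observation, while amplifiers that only append synthetic points need far more data. The exact limits of appending, and the whole range between these two extremes, have remained open. We study amplifiers that may replace at most $k$ observations, and write $s=k+m$. A $d$-dimensional Gaussian with unknown mean can be amplified if and only if $m^2d\lesssim ns^2\log(1+n/s^2)$. For $s\le n^{1/2-\delta}$ we find the sharp constant, which is given by the Ingster–Donoho–Jin detection boundary. With unknown covariance, one point can be added if and only if $d^2\lesssim ns\log(en/s)$. For an arbitrary class, we characterize the sample complexity of appending one point: it is that of learning a generator whose density ratio to the truth is $O(n)$. Finally, for every $k$, some class can be amplified with $k$ edits but not with $k-1$ edits at any sample size.

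**KEY WORDS**: Sample amplification, Synthetic data, Sparse signal detection, Minimax lower bounds.

## 1 Introduction

Generative models are widely used to enlarge data sets. A model is fitted to the observations, and its output is mixed with them. Sample amplification, introduced in [AGSV20], asks when the enlarged set can be treated as real. Let $\mathcal P$ be a class of distributions on $\mathcal X$. An amplifier is a randomized map $T:\mathcal X^n\to\mathcal X^{n+m}$, and its error is
$$
\sup_{P\in\mathcal P}\mathrm{TV}\big(TP^{\otimes n},P^{\otimes(n+m)}\big).\tag{1}
$$
A small error means that no test, even one that knows $P$, can tell the output from a genuine sample.

For $\mathcal N(\mu,I_d)$, one point can be added once $n\gtrsim\sqrt d$, although learning the distribution requires $n\gtrsim d$. The amplifier that achieves this moves every observation. Ordinary data augmentation keeps the observations, and [AGSV20, Proposition 1] shows that this restriction is costly. An amplifier that keeps its input needs $n\gtrsim d/\log d$. At $n=d/(\eta\log d)$, with $\eta$ small, such an amplifier can add order $n^{1/2-9\eta}$ points, and no matching converse is given. That paper also asks for a broader understanding of which kinds of amplifiers apply in which settings.

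These results leave three questions. How many synthetic points can be added if the data are kept? How much of the data must be changed to reach the unrestricted optimum? For a general class, what decides whether the data can be kept?

We address them by giving the amplifier a budget of $k$ edits. Our amplifiers train a generator, blend $m$ of its draws with $k$ real observations, and hide the resulting $s=k+m$ points among untouched data. Blending spreads the error of the generator over $s$ points, so a verifier faces a sparse detection problem. Our lower bounds show that every amplifier with this budget leaves such a sparse trace, however it selects and replaces observations.

### 1.1 Main Contributions

- For Gaussian means, we determine the trade-off among $n,m,k,d$ up to constants, and with the sharp constant when $s\le n^{1/2-\delta}$. In particular, appending a point requires $(1+o(1))\,d/(2\log d)$ observations. At $n=d/(\eta\log d)$ with $\eta\le1/2$, the optimal number of appended points is $n^{(1-\eta)/2+o(1)}$.
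- Order $\sqrt n$ edits are necessary and sufficient to reach the optimal sample size $n\asymp\sqrt d$. The same trade-off holds for regular product families, up to a logarithmic factor when $s$ is slightly below $\sqrt n$. Covariance models behave differently: their optimal sample size requires editing a constant fraction of the data.
- For every class, appending one point is equivalent to generation with density ratio $O(n)$, up to a constant factor in the sample size. The equivalence fails as soon as one edit is allowed, and each further edit can reduce the sample complexity from infinite to finite.

### 1.2 Related Work

**Sample amplification:** The optimal value of (1) is the deficiency between experiments with $n$ and $n+m$ observations, studied in [LC74, Mam86]. The closest earlier works are [AGSV20] and [AGH+24]. The latter finds the unrestricted rates $m\asymp n/\sqrt d$ for product models and $m\asymp n/d$ for Gaussians with unknown covariance. It also analyzes shuffling of generated and real points through the $\chi^2$ risk of the generator, and introduces coordinatewise shuffling. Lemma 5.1(a) is their shuffling argument, and our coordinate rule applies their coordinatewise shuffle inside a small hidden block.

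More recently, [BCM26] proved lower bounds for classes with linear structure. In [FKMT26], amplification is applied to data-dependent probability estimation, using a Gaussian amplifier that redraws all residuals. To our knowledge, intermediate edit budgets have not been studied.

**Sparse signal detection:** The boundary in Theorem 4.2 was found for sparse Gaussian mixtures in [Ing97, DJ04], and we follow their choices of truncation and threshold. The factor $\log(1+n/s^2)$ and the use of thresholded sums come from [Bar02, CCT17]. The overlap calculation for random sparse sign vectors in Lemma 5.1(c) is a version of one used for sparse PCA in [CMW15]. The new step here is the reduction from an arbitrary amplifier to these detection problems.

**Information and generation:** Our lower bound for product families uses information densities in the manner of [VH94], applied to all leave-out subsets at once. Hiding one point by shuffling is also the mechanism behind [FMT21]. The observation that generation can be easier than identification is central to [KM24], in a different model.

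### 1.3 Notations and Paper Organization

We write $N=n+m$ and $s=k+m$. For an array $y$ and a set $J$ of row indices, $y_J$ contains the rows in $J$ and $y_{-J}$ the other rows. The norms $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\psi_1}$ are the Euclidean, operator, Frobenius and sub-exponential norms. Positive constants $c,C$ may change between lines. Terms $o(1)$ refer to $n\to\infty$.

Section 2 collects standard tools, and Section 3 defines the problem and the amplifiers. Section 4 states the results. Section 5 outlines the argument, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

All sample spaces are standard Borel.

**Definition 2.1 (Divergences).** For $K\ge1$, let
$$
E_K(Q\|P)=\sup_A\{Q(A)-KP(A)\}.
$$
This is the mass of $Q$ in excess of $KP$, and $E_1=\mathrm{TV}$. Let $\chi^2(Q\|P)=\mathbb E_P(\mathrm dQ/\mathrm dP)^2-1$. Then $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

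**Concentration:** We use three standard facts.

- **(F1)** [DS01] Let a $p\times q$ matrix, $p\ge q$, have independent standard normal entries. Each of the bounds $\sigma_{\max}\le\sqrt p+\sqrt q+x$ and $\sigma_{\min}\ge\sqrt p-\sqrt q-x$ fails with probability at most $e^{-x^2/2}$. The case $q=1$ controls the norm of a Gaussian vector.
- **(F2)** [BLM13] If $Z$ is standard Gaussian and $f$ is Lipschitz, then $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- **(F3)** [Ver18] A sum of $p$ independent centered variables with $\psi_1$ norms at most $K$ exceeds $CK(\sqrt{px}+x)$ in absolute value with probability at most $2e^{-x}$. In particular, its $\psi_1$ norm is at most $CK\sqrt p$.

## 3 Problem Setting

**Edit Budget:** An amplifier makes at most $k$ edits if its output contains, as a multiset, at least $n-k$ of its input points. Let $\mathrm{err}_k(\mathcal P;n,m)$ be the infimum of (1) over these amplifiers. It is nonincreasing in $k$ and in $n$. The case $k=0$ is the superset model of [AGSV20], and $k=n$ is unrestricted amplification.

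**Training and Shuffling:** Our amplifiers train a generator on $t$ observations and use $k$ further observations to make $s$ new points. When $k=0$, the new points are independent draws from the generator. The following three rules extend this to $k>0$.

**Rescaling Rule:** This rule is for $\mathcal G_d=\{\mathcal N(\mu,I_d):\mu\in\mathbb R^d\}$. Let $\hat\mu$ be the training mean and $\bar X_k$ the mean of the $k$ observations to be replaced. Draw independent standard Gaussian vectors $G_1,\dots,G_s$, with average $\bar G$. The new points are
$$
\hat\mu+\sqrt{k/s}\,(\bar X_k-\hat\mu)+G_j-\bar G,\qquad j=1,\dots,s.
$$
For $k=0$, they are $\hat\mu+G_j$.

**Coordinate Rule:** This rule is for product distributions $P_1\otimes\cdots\otimes P_d$. Estimate each $P_j$ by some $\hat P_j$. Independently for each $j$, pool the $j$th coordinates of the $k$ observations with $m$ draws from $\hat P_j$. Assign these $s$ values to the new points in uniformly random order.

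**Rotation Rule:** This rule is for $\mathcal C_d=\{\mathcal N(0,\Sigma):\Sigma\succ0\}$ and $m=1$. Draw one point from $\mathcal N(0,\hat\Sigma)$, where $\hat\Sigma$ is the empirical second moment matrix of the training set. Stack it above the $k$ observations. Multiply this $s\times d$ matrix on the left by an orthogonal matrix whose first column has independent uniform entries $\pm1/\sqrt s$.

> **Algorithm 1: Amplification with $k$ Edits**
>
> 1. **Input:** $n$ observations and integers $m,k,t$ with $t+k\le n$.
> 2. **Training:** Fit the generator on the first $t$ observations.
> 3. **Blending:** Replace the next $k$ observations by $s$ new points.
> 4. **Shuffling:** Randomly permute the new points together with the last $n-t-k$ observations. This block has $M=N-t$ points.
> 5. **Output:** The training observations, followed by the shuffled block.

## 4 Theoretical Analysis

We begin with Gaussian means.

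**Theorem 4.1 (Gaussian Mean).** For every $\epsilon\in(0,1)$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $1\le m\le n$, $0\le k\le n$ and $d\ge1$, and put
$$
\Lambda=\frac{m^2d}{ns^2\log(1+n/s^2)}.
$$
If $\Lambda\le c$, then $\mathrm{err}_k(\mathcal G_d;n,m)\le\epsilon$. If $\Lambda\ge C$, then $\mathrm{err}_k(\mathcal G_d;n,m)\ge1-\epsilon$.

*Remark 4.1.* For $m=1$ and $s\le d^{1/4}$, the required sample size has order
$$
\frac{d}{s^2\log(1+d/s^4)}.
$$
This joins the two rates $d/\log d$ and $\sqrt d$ of [AGSV20]. The second is reached with order $d^{1/4}$ edits, a vanishing fraction of the sample.

For the sharp threshold, define
$$
a=\sqrt{\frac dn}\Big(1-\sqrt{\frac ks}\Big),\qquad
\rho^*(\gamma)=\begin{cases}(1-\sqrt\gamma)^2,&0\le\gamma\le\frac14,\\ \frac12-\gamma,&\frac14\le\gamma<\frac12.\end{cases}\tag{2}
$$

**Theorem 4.2 (Sharp Threshold).** Let $k,m,d$ depend on $n$. Suppose that $\log s/\log n\to\gamma\in[0,\frac12)$ and $a^2/(2\log n)\to\rho\in[0,\infty]$. Then
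$$
\mathrm{err}_k(\mathcal G_d;n,m)\longrightarrow\begin{cases}0,&\rho<\rho^*(\gamma),\\1,&\rho>\rho^*(\gamma).\end{cases}
$$

*Remark 4.2.* Take $k=0$ and $n=d/(\eta\log d)$, so that $\rho=\eta/2$. By Theorems 4.1 and 4.2, the largest $m\le n$ achievable with error at most $1/3$ is
$$
n^{(1-\eta)/2+o(1)}\quad(0<\eta\le\tfrac12),\qquad
n^{(1-\sqrt{\eta/2})^2+o(1)}\quad(\tfrac12\le\eta<2).
$$
For $\eta>2$, no point can be appended. This improves the exponent $1/2-9\eta$ of [AGSV20] and supplies the converse.

Next, let $\mathcal Q^d$ consist of all products of $d$ distributions from a class $\mathcal Q$. We impose two assumptions with a constant $B$.

**Assumption 4.1 (Estimation).** For all large $t$, some estimator based on $t$ observations satisfies $\sup_{P\in\mathcal Q}\mathbb E\chi^2(\hat P\|P)\le B/t$.

**Assumption 4.2 (Local Alternatives).** For all large $n$, there are mutually absolutely continuous $P_+,P_-\in\mathcal Q$ such that
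$$
\int\big(\sqrt{\mathrm dP_+}-\sqrt{\mathrm dP_-}\big)^2\ge\frac1{Bn},
$$
and $\log(\mathrm dP_+/\mathrm dP_-)$ has $\psi_1$ norm at most $B/\sqrt n$ under both laws.

*Remark 4.3.* The family $\mathcal N(\mu,1)$ satisfies both assumptions, with the sample mean and $\mu_\pm=\pm n^{-1/2}$. So does a nondegenerate one-parameter exponential family on a compact interval $\Theta$ of positive length, provided $2\Theta-\Theta$ lies in the interior of the natural parameter space. There $\chi^2(P_{\theta'}\|P_\theta)\le C(\theta'-\theta)^2$, and one uses the maximum likelihood estimator restricted to $\Theta$.

**Theorem 4.3 (Product Families).** Suppose that Assumptions 4.1 and 4.2 hold, and fix $\epsilon\in(0,1)$. There are $c,C>0$ such that, for all large $n$ and all $1\le m\le n$, $0\le k\le n$, $d\ge1$:

1. If $m^2d\le c\,ns^2\log(1+n/s^2)$, then $\mathrm{err}_k(\mathcal Q^d;n,m)\le\epsilon$.
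2. If $m^2d\ge Cn\min\{s^2\log n,\,n\}$, then $\mathrm{err}_k(\mathcal Q^d;n,m)\ge1-\epsilon$.

*Remark 4.4.* The bounds match when $s\le n^{1/2-\delta}$ for fixed $\delta>0$, and when $s\ge\sqrt n$. In between, they differ by at most a factor of order $\log n$. Thus the unrestricted rate of [AGH+24] never needs more than $\lceil\sqrt n\rceil$ edits.

**Theorem 4.4 (Gaussian Covariance).** For every $\epsilon\in(0,1)$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $m=1$ and $0\le k\le n$.

1. If $d^2\le c\,ns\log(eN/s)$, then $\mathrm{err}_k(\mathcal C_d;n,1)\le\epsilon$.
2. If $d^2\ge Cns\log(eN/s)$, then $\mathrm{err}_k(\mathcal C_d;n,1)\ge1-\epsilon$.

*Remark 4.5.* For $s\le d$, the required sample size has order $d^2/(s\log(ed/s))$. It is $d^2/\log d$ without edits. Reaching the unrestricted order $d$ takes order $d$ edits.

For an arbitrary class, define the generation risk
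$$
\mathrm{gen}(\mathcal P;t,K)=\inf_Q\sup_{P\in\mathcal P}\mathbb E_{S\sim P^{\otimes t}}E_K(Q_S\|P),
$$
where the infimum is over Markov kernels $S\mapsto Q_S$. At $K=1$, this is the minimax risk of learning in total variation.

**Theorem 4.5 (Arbitrary Classes).** For every $\mathcal P$, all positive integers $n,t,h$, and all $K\ge1$,
$$
\mathrm{gen}(\mathcal P;n,n+1)\le\mathrm{err}_0(\mathcal P;n,1),\qquad
\mathrm{err}_0(\mathcal P;t+h,1)\le\mathrm{gen}(\mathcal P;t,K)+\frac12\sqrt{\frac K{h+1}}.
$$
The second bound is obtained with Algorithm 1.

*Remark 4.6.* Suppose some amplifier appends a point to $n$ observations with error $\epsilon$. Then training a generator and shuffling in one draw achieves error $\epsilon+\delta$ with $O(n/\delta^2)$ observations. The criterion also accounts for the known thresholds. For a uniform law on $D\gg n$ symbols, the empirical distribution has density ratio about $D/n$. For a Gaussian mean, the typical ratio of the fitted Gaussian is about $e^{d/(2n)}$. Setting these ratios equal to $n$ gives $\sqrt D$ and $d/(2\log d)$.

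Our last result concerns documents of $k$ or $k+1$ independent tokens. Let
$$
\mathcal D_k=\big\{\tfrac12R^{\otimes k}+\tfrac12R^{\otimes(k+1)}:\ R\text{ is a distribution on }\mathbb N\big\}.
$$

**Theorem 4.6 (Strict Hierarchy).** For all $n\ge k\ge1$ and $m\ge1$,
$$
\mathrm{err}_{k-1}(\mathcal D_k;n,m)=1,\qquad \mathrm{err}_k(\mathcal D_k;n,1)\le\frac{k+1}{\sqrt n}.
$$

## 5 Proof Sketch

Theorems 4.1–4.4 rest on the four lemmas below. Theorems 4.5 and 4.6 are proved directly in Appendix E.

### 5.1 Bound the Error of Algorithm 1

The training observations have the correct law. The error of Algorithm 1 at $P$ is therefore the expected conditional TV distance between the shuffled block and $P^{\otimes M}$. Let $\chi^2_{\rm blk}$ denote the corresponding conditional $\chi^2$ divergence.

**Lemma 5.1 (Shuffled Blocks).** Condition on the training observations.

(a) If the new points are i.i.d. from $Q$ and independent of the rest of the block, then
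$$
1+\chi^2_{\rm blk}\le\exp\{s^2\chi^2(Q\|P)/M\}.
$$
For the rescaling rule this applies with $Q=\mathcal N(\mu+b,I_d)$, where $b=(1-\sqrt{k/s})(\hat\mu-\mu)$.

(b) For the coordinate rule,
$$
1+\chi^2_{\rm blk}\le\exp\Big\{\frac{s^2}M\Big[\exp\Big(\frac{m^2}{s^2}\sum_{j=1}^d\chi^2(\hat P_j\|P_j)\Big)-1\Big]\Big\}.
$$

(c) For the rotation rule, put $H=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_d$ and $L=\log(eM/s)$. If $\|H\|_{\rm op}\le\frac12$ and $8\|H\|_F^2<sL$, then
$$
1+\chi^2_{\rm blk}\le\big(1-8\|H\|_F^2/(sL)\big)^{-1/2}.
$$

### 5.2 Bound the Error of an Arbitrary Amplifier

Draw a parameter $\theta$ from a prior. Let $X\sim P_\theta^{\otimes n}$ be the input, $Y$ the output, and $Y^*\sim P_\theta^{\otimes N}$ a genuine sample. For any acceptance regions $\mathcal A_\theta$, the error is at least
$$
\mathbb P(Y^*\in\mathcal A_\theta)-\mathbb P(Y\in\mathcal A_\theta).\tag{3}
$$
We use only two properties of the amplifier. First, given $(X,Y)$, the parameter follows its posterior given $X$. Second, there are index sets $I,J$, determined by $(X,Y)$, such that
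$$
|I|=k,\qquad |J|=s,\qquad X_{-I}=Y_{-J}\text{ as multisets}.\tag{4}
$$

For Gaussian means, the residuals in $J$ must sum to a vector of length about $\sqrt{sd}$. Those in $I$ sum to a vector of length only about $\sqrt{kd}$. Closing this gap moves the sample mean along the new residuals, which shifts $s$ test scores by at least about $a$ on average.

**Lemma 5.2 (Residual Test).** There is a sequence $\delta_n\to0$ with the following property. Suppose that $s\le\sqrt n$, $a\ge1$, $\tau\ge1$ and $0<a'\le(1-\delta_n)a$. For $Z\sim\mathcal N(0,1)$, put
$$
g(b)=\mathbb E(|Z+b|-\tau)_+,\qquad D=s\{g(a')-g(0)\}.
$$
Then
$$
1-\mathrm{err}_k(\mathcal G_d;n,m)\le\delta_n+C\tau\Big(\frac{Ng(0)}{D^2}+\frac1D\Big).\tag{5}
$$
If $a'>\tau$, then also
$$
1-\mathrm{err}_k(\mathcal G_d;n,m)\le\delta_n+2Ne^{-\tau^2/2}+e^{-(a'-\tau)^2/4}.\tag{6}
$$

For product families, we compare information. When $d$ is large, every set of $s$ genuine points adds more information to the rest of its sample than any set of $k$ points does. An amplifier cannot create the difference.

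**Lemma 5.3 (Information Test).** Suppose that Assumption 4.2 holds. For each $\epsilon\in(0,1)$ there is $C$ such that, for large $n$ and $m\le n$,
$$
m^2d\ge Cns\Big(1+\log\binom Ns\Big)\quad\Longrightarrow\quad\mathrm{err}_k(\mathcal Q^d;n,m)\ge1-\epsilon.
$$

For covariances, the span of the $k+1$ new points contains a direction orthogonal, in a suitable metric, to all $k$ replaced points. The error in this direction is not diluted at all. Edits only make the direction harder to find, which explains the weaker dependence on $s$.

**Lemma 5.4 (Subspace Test).** Let $m=1$. If $d^2\ge Cns\log(eN/s)$ for a sufficiently large absolute constant $C$, then $\mathrm{err}_k(\mathcal C_d;n,1)=1-o(1)$, uniformly in $k$ and $d$.

## 6 Conclusion

We determined how many observations an amplifier must change in the Gaussian mean and covariance models, and characterized when one point can be appended for an arbitrary class. Some questions remain. Theorems 4.4 and 4.5 treat $m=1$, and we have not obtained their tight analogues for growing $m$. For non-Gaussian product families, a logarithmic gap remains when $s$ is slightly below $\sqrt n$.

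## Appendix

Sections A–D prove Lemmas 5.1–5.4 in order. Section E proves the theorems.

## A Shuffled Blocks

*Proof of Lemma 5.1.* Suppose a random set $F$ satisfies $\mathbb P(A\subseteq F)\le p^{|A|}$ for every $A$. Expanding over subsets of a fixed finite set $W$ gives
$$
\mathbb E(1+x)^{|F\cap W|}=\sum_{A\subseteq W}x^{|A|}\mathbb P(A\subseteq F)\le(1+px)^{|W|},\qquad x\ge0.\tag{7}
$$
A uniform $u$-subset of a $v$-set satisfies the hypothesis with $p=u/v$. Let $J$ be the positions of the new points in the block, and let $J'$ be an independent copy. Then
$$
\mathbb E(1+x)^{|J\cap J'|}\le(1+xs/M)^s\le e^{xs^2/M}.\tag{8}
$$

(a) Put $f=\mathrm dQ/\mathrm dP$. The block has density $\mathbb E_J\prod_{i\in J}f(y_i)$ with respect to $P^{\otimes M}$. Its second moment is $\mathbb E(1+\chi^2(Q\|P))^{|J\cap J'|}$, so (8) applies.

Under the rescaling rule, the average of the new points has conditional law $\mathcal N(\mu+b,I_d/s)$. It is independent of their residuals $G_j-\bar G$. Hence the new points are i.i.d. from $\mathcal N(\mu+b,I_d)$.

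(b) Put $f_j=\mathrm d\hat P_j/\mathrm dP_j$ and $x_j=\chi^2(\hat P_j\|P_j)$. Let $F_j$ be the positions of the synthetic entries in column $j$. Given $J$, these sets are independent uniform $m$-subsets of $J$. The block has density $\mathbb E\prod_j\prod_{i\in F_j}f_j(y_{ij})$, whose second moment is
$$
\mathbb E\prod_j(1+x_j)^{|F_j\cap F_j'|}.
$$
Given $J,J'$, apply (7) to each $F_j\cap F_j'$, with $p=m^2/s^2$ and $W=J\cap J'$. The conditional expectation is at most $\exp\{|J\cap J'|\,m^2s^{-2}\sum_jx_j\}$. Now apply (8).

(c) By a linear change of coordinates, take $\Sigma=I_d$. Let $v\in\mathbb R^M$ contain the signs $\pm1/\sqrt s$ at the positions of the new points, and zeros elsewhere. Given $v$, the block $y$ has density $f(y^\top v)$, where $f$ is the density of $\mathcal N(0,I_d+H)$ relative to $\mathcal N(0,I_d)$.

For an independent copy $v'$, put $r=\langle v,v'\rangle$. Gaussian integration in an eigenbasis of $H$ gives
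$$
\mathbb E_y f(y^\top v)f(y^\top v')=\det(I_d-r^2H^2)^{-1/2}\le e^{r^2\|H\|_F^2}.
$$
Given the supports, $sr$ is a sum of $|J\cap J'|$ independent signs. Since $s/M=e^{1-L}$, (8) gives
$$
\mathbb Ee^{usr}\le\{1+e^{1-L}(\cosh u-1)\}^s\le e^{2su^2/L}.
$$
To check the last step for $|u|\le L/2$, use $e^{1-L}(\cosh u-1)\le u^2e^{1-L/2}/2\le u^2/L$. For $|u|>L/2$, the expression in braces is at most $e^{|u|}\le e^{2u^2/L}$.

With an independent $Z\sim\mathcal N(0,1)$, we conclude that
$$
\mathbb Ee^{r^2\|H\|_F^2}=\mathbb Ee^{\sqrt2\|H\|_FZr}\le\mathbb Ee^{4\|H\|_F^2Z^2/(sL)}=\Big(1-\frac{8\|H\|_F^2}{sL}\Big)^{-1/2}.\qquad\square
$$

## B Residual Test

*Proof of Lemma 5.2.* Since $a\ge1$, we have $d\ge n$. All $o(1)$ terms in this proof are uniform under the hypotheses of the lemma.

**Prior.** Take $\mu\sim\mathcal N(0,\sigma^2I_d)$. The posterior is $\mathcal N(\kappa\bar X,\kappa I_d/n)$, where $\kappa=n\sigma^2/(1+n\sigma^2)$. As $\sigma\to\infty$ with $n,d$ fixed, its expected TV distance from $\mathcal N(\bar X,I_d/n)$ tends to zero. At an arbitrarily small cost in (3), we may therefore assume that
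$$
\bar Y-\mu=\Delta+Z/\sqrt n,\qquad\Delta=\bar Y-\bar X,\tag{9}
$$
where $Z\sim\mathcal N(0,I_d)$ is independent of $(X,Y)$.

**Regular Arrays.** Put $w=3\sqrt{s\log N}=o(\sqrt n)$. For an array $y$ with $N$ rows, let $R$ have rows $r_j=y_j-\bar y$. Call $y$ regular if $\|R\|_{\rm op}\le3\sqrt d$ and, for every set $W$ of size $1$ or $s$,
$$
\left|\frac{\|\sum_{j\in W}r_j\|}{\sqrt{|W|(1-|W|/N)}}-\sqrt d\right|\le w.
$$
For a genuine sample, each ratio is the norm of a standard Gaussian vector. By (F1) and a union bound, $Y^*$ is regular with probability $1-o(1)$. Likewise, with probability $1-o(1)$,
$$
\Big\|\sum_{i\in W}(X_i-\bar X)\Big\|\le\sqrt{k(1-k/n)}\,(\sqrt d+w)\quad\text{for all }|W|=k.\tag{10}
$$
Our tests reject every irregular array.

**The Forced Shift.** Suppose that $Y$ is regular and (10) holds. With $I,J$ from (4), put
$$
u=\sum_{j\in J}r_j,\qquad v=\sum_{i\in I}(X_i-\bar X).
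$$
Residuals sum to zero, so $u=-\sum_{i\notin I}(X_i-\bar Y)=v+(n-k)\Delta$. Hence
$$
\langle u,\Delta\rangle\ge\frac{\|u\|(\|u\|-\|v\|)}{n-k}.\tag{11}
$$
From $s/N-k/n=m(n-k)/(nN)$ we obtain
$$
\sqrt{s/N}-\sqrt{k/n}\ge\frac{n-k}{N}\cdot\frac{\sqrt s-\sqrt k}{\sqrt n}.
$$
Also $1-s/N=(n-k)/N$ and $\sqrt d(\sqrt s-\sqrt k)=a\sqrt{ns}$. Therefore
$$
\|u\|-\|v\|\ge\sqrt{d(n-k)}\big(\sqrt{s/N}-\sqrt{k/n}\big)-2w\sqrt s\ge(1-o(1))\,a\sqrt{ns}.
$$
Regularity gives $\|u\|=(1+o(1))\sqrt{sd}$ and $\|r_j\|=(1+o(1))\sqrt d$. Define $b_j=\sqrt N\langle r_j,\Delta\rangle/\|r_j\|$. For a suitable choice of $\delta_n$, (11) yields
$$
\frac1s\sum_{j\in J}|b_j|\ge(1-\delta_n)a\ge a'.\tag{12}
$$

**Scores.** For a regular array, define
$$
\xi_j=\sqrt N\,\langle r_j,\bar y-\mu\rangle/\|r_j\|.
$$
Let $\Gamma$ be the Gram matrix of the normalized residuals. It has unit diagonal, and $\|\Gamma\|_{\rm op}\le10$ for large $n$. For $Y^*$, the conditional law of $\xi$ given $R$ is $\mathcal N(0,\Gamma)$. By (9), for $Y$ its conditional law given $(X,Y)$ is $\mathcal N(b,(N/n)\Gamma)$.

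Consider the test that accepts when $\max_j|\xi_j|\le\tau$. By (12), some $|b_j|$ is at least $a'$, and $N/n\le2$. Gaussian tail bounds and (3) now prove (6).

For (5), let $T=\sum_j(|\xi_j|-\tau)_+$. Its conditional mean is $Ng(0)$ for a genuine sample. The function $g$ is even and convex, so it is smallest at zero. Increasing the variance of a Gaussian variable can only increase the expectation of a convex function. Jensen's inequality and (12) thus give
$$
\mathbb E[T\mid X,Y]\ge\sum_jg(b_j)\ge Ng(0)+D.\tag{13}
$$
In particular, shifts outside $J$ cannot cancel the shifts inside $J$.

**Variance.** Let $\zeta\sim\mathcal N(\beta,\varsigma^2)$ with $\varsigma\ge1$, and assume $\beta\ge0$ by symmetry. The standard normal hazard rate at $x$ is at most $x_++1$. Hence $\mathbb P(\zeta>\tau+1/\tau)\ge e^{-3}\mathbb P(\zeta>\tau)$, and
$$
\mathbb P(|\zeta|>\tau)\le2e^3\tau\,\mathbb E(|\zeta|-\tau)_+.
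$$
By (F2), under either conditional law,
$$
\operatorname{Var}T\le20\sum_j\mathbb P(|\xi_j|>\tau)\le C\tau\,\mathbb ET.
$$

Accept when $T\le Ng(0)+D/2$. By Chebyshev's inequality, a regular genuine sample is rejected with probability at most $C\tau Ng(0)/D^2$. For the amplified sample, write the mean in (13) as $Ng(0)+D_1$ with $D_1\ge D$. Its conditional acceptance probability is at most
$$
C\tau\,\frac{Ng(0)+D_1}{D_1^2}\le C\tau\Big(\frac{Ng(0)}{D^2}+\frac1D\Big).
$$
Together with (3), this proves (5). $\square$

## C Information Test

*Proof of Lemma 5.3.* Constants here depend on $B$. Let $\theta$ be uniform on $\{+,-\}^d$, with $P_\theta=\bigotimes_jP_{\theta_j}$. Fix an everywhere finite version $z$ of $\log(\mathrm dP_+/\mathrm dP_-)$. It defines a positive posterior $\pi(\theta\mid y)$ for every array $y$. Put
$$
\mathcal L(y)=\log\{2^d\pi(\theta\mid y)\},
$$
and let $\mathcal I_r$ be its expectation for $r$ genuine observations. Thus $\mathcal I_r$ is the mutual information between $\theta$ and those observations.

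**Information Growth.** Since $\mathbb E_+e^{-z}=1$, Assumption 4.2 gives
$$
\mathrm{KL}(P_+\|P_-)=\mathbb E_+(e^{-z}-1+z)\le\mathbb E_+z^2e^{|z|}\le C/n.
$$
The reverse divergence satisfies the same bound.

Consider one coordinate after $r\le2n$ observations. Let $p$ be the posterior probability of $+$, and put $\bar P=pP_++(1-p)P_-$. The next observation adds information
$$
\mathbb E\big[p\,\mathrm{KL}(P_+\|\bar P)+(1-p)\mathrm{KL}(P_-\|\bar P)\big]\ge\frac{\mathbb E\min(p,1-p)}{2Bn}.
$$
Here we bounded KL below by squared Hellinger distance and used the triangle inequality. The expectation on the right is the Bayes testing error. By the Bretagnolle–Huber inequality, it is at least $\frac14e^{-r\,\mathrm{KL}(P_+\|P_-)}\ge c$. Summing over coordinates and observations gives
$$
D:=\mathcal I_N-\mathcal I_n\ge c\,md/n.\tag{14}
$$

**Concentration over Subsets.** For a genuine array $y$ and a fixed set $W$ of at most $s$ rows, $\mathcal L(y)-\mathcal L(y_{-W})$ is a sum of $d$ independent terms. The logarithm of the logistic function is 1-Lipschitz, so the $j$th term has absolute value at most $|\sum_{i\in W}z(y_{ij})|$. Apply (F3) conditionally on $\theta_j$. The $\psi_1$ norm of this term is then at most $C(\sqrt{s/n}+s/n)\le C\sqrt{s/n}$.

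Put $q=1+\log\binom Ns$, and suppose that $m^2d\ge\lambda nsq$ with $\lambda$ large. Since $m\le\min(n,s)$, we have $d\ge\lambda q$, and (14) gives $D\ge c\lambda$. For $x=\sqrt\lambda\,q\le d$, the deviation in (F3) is at most
$$
C\sqrt{sdx/n}\le C\lambda^{-1/4}md/n\le D/3.
$$
Take a union bound, noting that $\binom nk\le\binom Ns$. Each of the following events then has probability at least $1-2e^{-\sqrt\lambda}$:
$$
\min_{|W|=s}\{\mathcal L(Y^*)-\mathcal L(Y^*_{-W})\}\ge\mathcal I_N-\mathcal I_{n-k}-D/3,\tag{15}
$$
$$
\max_{|W|=k}\{\mathcal L(X)-\mathcal L(X_{-W})\}\le\mathcal I_n-\mathcal I_{n-k}+D/3.\tag{16}
$$

**The Test.** Accept the arrays that satisfy (15). By (4), $\mathcal L(X_{-I})=\mathcal L(Y_{-J})$. If $Y$ is accepted and (16) holds, it follows that $\mathcal L(Y)-\mathcal L(X)\ge D/3$. On the other hand,
$$
\mathbb E\big[e^{\mathcal L(Y)-\mathcal L(X)}\mid X,Y\big]=\sum_\theta\pi(\theta\mid X)\frac{\pi(\theta\mid Y)}{\pi(\theta\mid X)}=1.
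$$
By Markov's inequality and (3), the error is at least $1-4e^{-\sqrt\lambda}-e^{-D/3}$. This exceeds $1-\epsilon$ for large $\lambda$. $\square$

## D Subspace Test

*Proof of Lemma 5.4.* Put $w^2=s\log(eN/s)$ and $\nu=n+d$. Then $s\le w^2$, $\binom Ns\le e^{w^2}$, and $\log(eN)\le w^2\le2n$. Considering $d\le n$ and $d>n$ separately, the hypothesis gives
$$
d\ge d^2/\nu\ge\min\{C/2,\sqrt{C/8}\}\,w^2.\tag{17}
$$

Give $\Omega=\Sigma^{-1}$ the Wishart prior with $\nu$ degrees of freedom and scale $I_d$. For an array $y$, write $A_y=I_d+y^\top y$. Given $r$ genuine rows $y$, the posterior of $\Omega$ is Wishart with $\nu+r$ degrees of freedom and scale $A_y^{-1}$.

Put $\delta=d/(32\nu)$. Accept $y$ if, for every set $W$ of $s$ rows,
$$
y_WA_y^{-1}y_W^\top\succeq\delta I_s,\tag{18}
$$
$$
z^\top\Omega z\le(\sqrt{\nu+N}+3w)^2\,z^\top A_y^{-1}z\quad\text{for every }z\text{ in the row span of }y_W.\tag{19}
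$$

**Genuine Samples.** The matrix $G=Y^*\Omega^{1/2}$ is standard Gaussian and independent of $\Omega$. The left side of (18) equals $G_W(\Omega+G^\top G)^{-1}G_W^\top$. By (F1), $\|\Omega+G^\top G\|_{\rm op}\le8\nu$ with probability $1-o(1)$. By (F1), (17) and a union bound, with probability at least $1-e^{-w^2}$ every $W$ satisfies
$$
\sigma_{\min}(G_W)\ge\sqrt d-3w\ge\sqrt d/2.
$$
These bounds imply (18).

Given $Y^*$, the matrix $\Omega$ has the law of $A_{Y^*}^{-1/2}\Gamma^\top\Gamma A_{Y^*}^{-1/2}$, where $\Gamma$ is a standard Gaussian $(\nu+N)\times d$ matrix. Apply (F1) to its restrictions to the $\binom Ns$ relevant subspaces, each of dimension at most $s$. This proves (19) with probability at least $1-e^{-w^2}$.

**Amplified Samples.** Suppose that $Y$ satisfies (18). With $I,J$ from (4), put
$$
A_0=A_{X_{-I}}=A_{Y_{-J}},\qquad U=A_0^{-1/2}Y_J^\top,\qquad V=A_0^{-1/2}X_I^\top.
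$$
Since $A_0\preceq A_Y$, we have $U^\top U\succeq\delta I_s$. Thus $U$ has rank $k+1$, and its column space contains a unit vector $e$ orthogonal to all $k$ columns of $V$. The vector $z=A_0^{1/2}e$ lies in the row span of $Y_J$, and
$$
z^\top A_X^{-1}z=e^\top(I_d+VV^\top)^{-1}e=1,\qquad
z^\top A_Y^{-1}z=e^\top(I_d+UU^\top)^{-1}e\le\frac1{1+\delta}.
$$

We choose $z$ as a function of $(X,Y)$. Conditionally on $(X,Y)$, the variable $z^\top\Omega z$ is then $\chi^2_{\nu+n}$. If (19) holds, then
$$
\sqrt{z^\top\Omega z}\le(\sqrt{\nu+n}+4w)(1-\delta/4)\le\sqrt{\nu+n}-2w.
$$
The last step uses $\delta\sqrt\nu\ge24w$, which follows from (17) for large $C$. By (F1), this event has probability $o(1)$. Now apply (3). $\square$

## E Proof of Main Results

*Proof of Theorem 4.3.* The function $x^2\log(1+n/x^2)$ lies between $n\log2$ and $n$ for $x\ge\sqrt n$. For part 1, we may therefore replace $k$ by $\min\{k,\lceil\sqrt n\rceil\}$, at the cost of a constant factor in $c$.

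Use the coordinate rule with $t=\lfloor n/2\rfloor$, so that $M\ge n/2$. By Assumption 4.1 and Markov's inequality, with probability at least $1-\epsilon/2$,
$$
\frac{m^2}{s^2}\sum_j\chi^2(\hat P_j\|P_j)\le\eta\log(1+n/s^2),\qquad\eta=O(cB/\epsilon).
$$
For $\eta\le1$ we have $(1+x)^\eta\le1+\eta x$. Lemma 5.1(b) then gives $\chi^2_{\rm blk}\le e^{2\eta}-1$. Taking $c$ small proves part 1.

For part 2, the condition with $s^2\log n$ follows from Lemma 5.3 and $\binom Ns\le N^s$. The condition with $n$ follows by applying the lemma at budget $n$, where $s=N$, and using $\mathrm{err}_k\ge\mathrm{err}_n$. $\square$

*Proof of Theorem 4.1.* Theorem 4.3 gives the upper bound, and also the lower bound when $s>\sqrt n$.

For $s\le\sqrt n$, put $\tau=\sqrt{2\log(1+n/s^2)}\ge1$. Since $1-\sqrt{k/s}\ge m/(2s)$, we have $a\ge\tau\sqrt{\Lambda/8}$. In Lemma 5.2 take $a'=a/2$. Then
$$
g(0)\le e^{-\tau^2/2}\le s^2/n,\qquad g(a')\ge a'-\tau.
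$$
Thus $Ng(0)\le2s^2$, and $D\ge sa/4$ when $\Lambda$ is large. By (5), the error is at least $1-\delta_n-C\Lambda^{-1/2}$. $\square$

*Proof of Theorem 4.2.* **Below the threshold.** Fix $\rho<\rho'<\rho^*(\gamma)$. Use the rescaling rule with $t=n-k-\lfloor n/\log n\rfloor$. Then $t/n\to1$ and $M\ge n/\log n$.

The squared shift $\|b\|^2$ in Lemma 5.1(a) has the law of $a^2(n/t)\chi_d^2/d$. Hence $r:=\|b\|^2/(2\log n)\to\rho$ in probability. For $\rho>0$ this uses $d\ge na^2\to\infty$, and for $\rho=0$ it follows from Markov's inequality. Condition on a training set with $r\le\rho'$.

If $\gamma\ge\frac14$ or $r\le\frac14$, then
$$
s^2\chi^2(Q\|P)/M\le n^{2\gamma+2r-1+o(1)}\to0,
$$
and Lemma 5.1(a) applies.

Otherwise, let $Q'$ be $Q$ conditioned on the set $A=\{y:\langle y-\mu,b\rangle\le\|b\|\sqrt{2\log n}\}$. In this case $(1-\sqrt r)^2\ge(1-\sqrt{\rho'})^2>\gamma$, so
$$
\mathrm{TV}(Q^{\otimes s},Q'^{\otimes s})\le sQ(A^c)\le n^{\gamma-(1-\sqrt r)^2+o(1)}\to0.
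$$
With $\Phi$ the standard normal distribution function,
$$
1+\chi^2(Q'\|P)=\frac{e^{\|b\|^2}\Phi(\sqrt{2\log n}-2\|b\|)}{Q(A)^2}\le2n^{2r-(2\sqrt r-1)^2}=2n^{1-2(1-\sqrt r)^2}.
$$
Thus $s^2\chi^2(Q'\|P)/M\to0$. Lemma 5.1(a), applied to $Q'$, shows that the error tends to zero. All these bounds are uniform over $r\le\rho'$.

**Above the threshold.** Apply Lemma 5.2 with $a'=\sqrt{2\rho'\log n}$ and $\tau=\sqrt{2q\log n}$, where $\rho^*(\gamma)<\rho'<\rho$. If $\gamma=0$, choose $1<q<\rho'$ and use (6).

If $\gamma>0$, we choose $q>\rho'$. Then $g(0)\le n^{-q}$ and $g(a')\ge\mathbb P(Z>\tau-a'+1)$. Therefore
$$
D\ge n^{\gamma-(\sqrt q-\sqrt{\rho'})^2-o(1)},\qquad Ng(0)\le2n^{1-q}.
$$

- For $\gamma\le\frac14$, take $\rho'<1$ and $q=1$. Then $D$ grows polynomially and $Ng(0)\le2$.
- For $\gamma>\frac14$, take $\rho'<\frac14$ and $q=4\rho'$. Then $D\ge n^{\gamma-\rho'-o(1)}$ grows polynomially, and $Ng(0)/D^2\le n^{1-2\gamma-2\rho'+o(1)}$ decays polynomially.

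In both cases, the right side of (5) tends to zero. $\square$

*Proof of Theorem 4.5.* Consider an amplifier with no edits, $m=1$ and error $\epsilon$. Randomly permuting its input does not change its error. We may therefore assume that the conditional law $Q_S$ of the added point is symmetric in the input $S$.

Fix $P$, and let $\nu$ be the joint law of $S$ and the added point. By disintegration,
$$
\mathbb EE_{n+1}(Q_S\|P)=\nu(A)-(n+1)P^{\otimes(n+1)}(A),
$$
where $A$ is the positive set in a Hahn decomposition of $\nu-(n+1)P^{\otimes(n+1)}$. This signed measure is symmetric in its first $n$ coordinates, so $A$ can be chosen with the same symmetry.

The set $A^*=\{y:(y_{-i},y_i)\in A\text{ for some }i\}$ is fully symmetric. The output lies in $A^*$ with probability at least $\nu(A)$. Hence
$$
\nu(A)\le P^{\otimes(n+1)}(A^*)+\epsilon\le(n+1)P^{\otimes(n+1)}(A)+\epsilon.
$$
This proves the first inequality.

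For the second, condition on the training set $S$ and shuffle one draw from $Q_S$ among $h$ real observations. Let $f$ be the density of $Q_S\wedge KP$ with respect to $P$. Then $0\le f\le K$, $\mathbb E_Pf=1-E_K(Q_S\|P)$, and $\operatorname{Var}_Pf\le K$. The law of the block dominates the measure with density $\bar f=(h+1)^{-1}\sum_if(y_i)$. Its TV distance from $P^{\otimes(h+1)}$ is therefore at most
$$
\mathbb E(1-\bar f)_+\le E_K(Q_S\|P)+\tfrac12\mathbb E|\bar f-\mathbb E\bar f|\le E_K(Q_S\|P)+\tfrac12\sqrt{K/(h+1)}.
$$
Average over $S$, take the supremum over $P$, and take the infimum over $Q$. $\square$

*Proof of Theorem 4.6.* With budget $k-1$, the replaced documents contain at most $(k-1)(k+1)=k^2-1$ tokens. There are at least $k$ new documents, and they contain at least $k^2$ tokens. The output thus has more tokens than the input. It must either repeat a token or use one that is absent from the input.

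Let $R$ be uniform on a uniformly random $L$-subset of $\{1,\dots,L^2\}$. Accept an array if all its tokens are distinct and lie in this subset. As $L\to\infty$, a genuine sample is accepted with probability tending to one. Given the input, any absent token lies in the subset with probability at most $L/(L^2-n(k+1))\to0$. By (3), the error is one.

With budget $k$, let $V\sim\mathrm{Bin}(n,\frac12)$ count the long documents. If $V\ge k$, concatenate the first $k$ of them, cut the result into $k+1$ short documents, and shuffle all documents. Otherwise, append an arbitrary document.

Given a value $V\ge k$, the output has the law of a genuine sample of size $n+1$ conditioned on having $V-k$ long documents. Its error is therefore at most the TV distance between the law of $V-k$ and $\mathrm{Bin}(n+1,\frac12)$. The latter is the law of $V$ plus an independent fair bit. By unimodality, a unit shift of $V$ costs $\max_j\mathbb P(V=j)\le n^{-1/2}$ in total variation. The error is thus at most $(k+1)/\sqrt n$. $\square$

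## References

[AGH+24] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024. arXiv:2201.04315.

[AGSV20] B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020. arXiv:1904.12053.

[Bar02] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.

[BCM26] N. Bansal, M. C. Caro and G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CCT17] O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 2017.

[CMW15] T. T. Cai, Z. Ma and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 2015.

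[DJ04] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[FKMT26] V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

[FMT21] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. *FOCS*, 2021.

[Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 1997.

[KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

[LC74] L. Le Cam. On the information contained in additional observations. *Annals of Statistics*, 2(4):630–649, 1974.

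[Mam86] E. Mammen. The statistical information contained in additional observations. *Annals of Statistics*, 14(2):665–678, 1986.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VH94] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 1994.
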